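\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\def\vv{{\mathbf v}}
\def\one{{\mathbf 1}}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\Ccal{{\mathscr C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Best possible delta-like behavior]{Best possible delta-like behavior of weighted Slepian tapers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Thomson's multitaper $F$-test merges the first $K$ Slepian tapers of length $N$ and bandwidth $W$ into one taper, whose Fourier transform is close to a delta on the Fourier grid. We determine how close any combination of these tapers can come. Suppose $W\to0$, $W\ge N^{-\beta}$ and $K=\lfloor 2NW\rfloor-G$ with $0\le G\le (NW)^\gamma$, where $\beta,\gamma\in(0,1)$ are fixed. Then the least possible ratio of the largest grid sidelobe to the value at the origin is asymptotic to
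\[
\frac{\Ccal_1}{NW}\Big(\frac{G}{\log(NW/(1+G))}+\frac{2}{\pi^2}\log\log N\Big),
\]
where $\Ccal_1=0.5409\ldots$ is the H\"ormander--Bernhardsson constant. For the uniform distance to the normalized Dirichlet kernel, $\Ccal_1$ is replaced by $2/\pi$.
\end{abstract}

\maketitle

\section{Introduction}

The discrete prolate spheroidal sequences (DPSS), or Slepian tapers \cite{slepian}, are the basis of Thomson's multitaper method \cite{thomson}. Much is known about their eigenvalues \cite{slepian,karnik} and about the spectral window of the multitaper estimator \cite{abreu}. Recently Wu \cite{wu} analyzed the particular combination of DPSS that drives Thomson's $F$-test, and proved that its Fourier transform is sharply localized at the origin. We ask how far this localization can be improved by changing the weights, or by leaving the span of the DPSS altogether.

Let $\vv_0,\ldots,\vv_{N-1}\in\RR^N$ be the DPSS with bandwidth $W$. Let $\mathcal S_K\subset\CC^N$ be the span of the first $K$ of them, and $\Pi_K$ the orthogonal projection onto $\mathcal S_K$. For a taper $w$, write $\hat w(f)=\sum_{j=0}^{N-1}w_je^{-i2\pi jf}$. If $w\in\mathcal S_K$ and $\hat w(0)\neq0$, the amplitude of a line at frequency $f$ in a series $X_0,\dots,X_{N-1}$ can be estimated from its $K$ tapered Fourier transforms by
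\[
\frac1{\hat w(0)}\sum_{j=0}^{N-1}w_jX_je^{-i2\pi jf}.
\]
The response of this estimate to other lines is given by $\hat w/\hat w(0)$. The $F$-test uses the \emph{weighted taper} $w^{\rm T}:=\Pi_K\one/\|\Pi_K\one\|$, where $\one=(1,\ldots,1)$.

Write $K=\lfloor2NW\rfloor-G$ and $L:=\log(NW)$. For $W=N^{-\beta}$ and $0\le G=O(L^2)$, set $\Delta:=(1+G/L)/(NW)$. By \cite[Theorem 1.1]{wu},
\begin{equation}\label{wu}
\frac{|\hat w^{\rm T}(0)|}{\sqrt N}=1-O(\Delta),\qquad
\frac{|\hat w^{\rm T}(k/N)|}{\sqrt N}=O(\Delta)\quad\text{for }1\le k\le \frac{NW}2 .
\end{equation}
The same theorem shows that $|\hat w^{\rm T}|/\sqrt N$ is within $O(\Delta)$ of the normalized Dirichlet kernel $|\hat\one|/N$ for $|f|\le W/2$, with an error bound that grows to $O(\sqrt\Delta)$ at the band edge. For a general taper with $\hat w(0)\ne0$, we measure these properties by
\[
\sigma_q(w):=\Big(\sum_{k=1}^{N-1}\Big|\frac{\hat w(k/N)}{\hat w(0)}\Big|^q\Big)^{1/q},\qquad
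E(w):=\sup_f\Big|\frac{\hat w(f)}{\hat w(0)}-\frac{\hat\one(f)}N\Big| .
\]
Thus $\sigma_\infty$ is the peak sidelobe on the Fourier grid, while $1+\sigma_2^2=N\|w\|^2/|\hat w(0)|^2$ measures the loss at the origin.

Let $\Ccal_p$ be the best constant in the inequality $|F(0)|^p\le\Ccal_p\int_\RR|F|^p$ for entire functions $F$ of exponential type at most $\pi$ \cite{brevig}. One has $\Ccal_2=1$, and $\Ccal_1=0.54092882\ldots$ is the H\"ormander--Bernhardsson constant \cite{hb,bondarenko}. Throughout, $\beta,\gamma\in(0,1)$ and $q\in[2,\infty]$ are fixed, $\frac1p+\frac1q=1$, and
\begin{equation}\label{standing}
N\to\infty,\qquad W=W(N)\to0,\qquad W\ge N^{-\beta}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:S}
Assume \eqref{standing} and $K=\lfloor2NW\rfloor-G$ with $|G|\le(NW)^\gamma$. Put $\theta:=1-2/q$. If $q=2$, assume $G/L\to\infty$. If $q>2$, assume $\liminf G/(L\log\log N)>-2\theta/\pi^2$, which holds whenever $K\le2NW$. Denote
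\[
\alpha_q:=\frac1{NW}\Big(\frac{G}{\log(NW/(1+|G|))}+\frac{2\theta}{\pi^2}\log\log N\Big).
\]
Then
\begin{itemize}
\item $\displaystyle\inf_{w\in\mathcal S_K}\sigma_q(w)\sim(\Ccal_p\,\alpha_q)^{1/p}$;
\medskip
\item $\displaystyle\inf_{w\in\mathcal S_K}E(w)\sim\frac2\pi\,\alpha_\infty$, under the hypothesis for $q=\infty$.
\end{itemize}
\end{theorem}

For a customary choice such as $K=\lfloor2NW\rfloor-1$, the bound in \eqref{wu} is $O(1/(NW))$. Theorem \ref{thm:S} shows that no choice of weights extends this bound to the whole grid. The best possible peak sidelobe is
\[
\Big(\frac{2\Ccal_1}{\pi^2}+o(1)\Big)\frac{\log\log N}{NW}.
\]
On the other hand, better weights achieve an error $O(\Delta+\log\log N/(NW))$ at all frequencies, including the band edge.

The iterated logarithm comes from the space $\mathcal S_K$, and is absent if we only require small leakage. Let
\[
\mathcal L_d:=\Big\{w\in\CC^N:\ \int_{W<|f|\le1/2}|\hat w(f)|^2df\le e^{-2d}\,\frac{|\hat w(0)|^2}{N^2W}\Big\}.
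\]
Up to a constant, this asks for $e^{-2d}$ times the relative leakage of the rectangular taper.

\begin{theorem}\label{thm:L}
Assume \eqref{standing}, $d\to\infty$ and $d\le(NW)^\gamma$. With $\alpha:=2d/(\pi^2NW)$,
\[
\inf_{w\in\mathcal L_d}\sigma_q(w)\sim(\Ccal_p\,\alpha)^{1/p}\quad\text{and}\quad\inf_{w\in\mathcal L_d}E(w)\sim\frac2\pi\,\alpha .
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{standing}. In (b) and (c), assume also $G\le(NW)^\gamma$.
\begin{itemize}
\item[(a)] For $1\le K\le N$, we have $\inf_{\mathcal S_K}\sigma_\infty=o(\log\log N/(NW))$ if and only if
$\liminf (K-2NW)/(L\log\log N)\ge2/\pi^2$.
\item[(b)] Suppose $G/L\to\infty$. If $w\in\mathcal S_K$ has unit norm and $|\hat w(0)|=\sqrt N(1-O(\alpha_2))$, then $\max_{1\le|k|\le NW/2}|\hat w(k/N)|\ge(\Ccal_1-o(1))\alpha_2\sqrt N$.
\item[(c)] If $G/(L\log\log N)\to\infty$, then $\inf_{\mathcal S_K}\sigma_\infty\le(\Ccal_1+o(1))\,\sigma_\infty(w^{\rm T})$.
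\end{itemize}
\end{corollary}

Both (b) and (c) cover the choice $G\asymp L\log N$ considered in \cite{wu}. For that choice, (b) says that no weights obeying the first estimate in \eqref{wu} improve the order of the second. Part (c) says that Thomson's weights are asymptotically at least $5.3$ dB from optimal. For each fixed $\epsilon>0$, the tapers we construct to come within a factor $1+\epsilon$ of the infima are real and symmetric, and have $\sigma_2\to0$. So the improvement costs no white-noise variance to first order. All of our results are asymptotic, and we give no rate of convergence.

The closest earlier work is \cite{wu}, which treats the taper $w^{\rm T}$ alone. Since $w^{\rm T}$ minimizes $\sigma_2$ over $\mathcal S_K$, the case $q=2$, $G\asymp L\log N$ of Theorem \ref{thm:S} recovers the refinement of $|\hat w^{\rm T}(0)|$ stated there. Classical window design mostly trades sidelobe height against main-lobe width \cite{harris}, whereas the tapers here keep the main lobe of the Dirichlet kernel. For periodic functions with exactly small support, the extremal problem that produces $\Ccal_1$ is Konyagin's problem \cite{akp,gorbachev}. The constant $2/\pi$ comes from a Carath\'eodory--Fej\'er problem; compare \cite{gt,ftz}. Our contribution is the sharp reduction of the taper problems to these model problems.

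After the background in Section \ref{sec:background} and the lemmas in Section \ref{sec:lemmas}, we give the proofs in Section \ref{sec:proof}. We show that every competitive taper vanishes, in a weak sense, on its first and last $\ell$ samples, where $2\ell/N$ is asymptotic to $\alpha_q$ or $\alpha$. Conversely, every smooth edge shape with this gap can be realized. For $\mathcal L_d$, this is a form of Bode's relation between attenuation and delay \cite{bode}. For $\mathcal S_K$, we map the unit disc to a strip, where multiplication by $\lambda_k/(1-\lambda_k)$, with $\lambda_k$ the concentration of $\vv_k$, becomes a translation. We then translate about $L$ times. Control at the band edge calls for a Gamma factor, and its growth over this distance produces $\log L$.

\section{Mathematical Background}\label{sec:background}

\subsection{A review of DPSS and the strip coordinate}

For $x\in\CC^N$, set $x(z):=\sum_jx_jz^j$, so that $\hat x(f)=x(e^{-i2\pi f})$, and let $x^\sharp_j:=x_{N-1-j}$. We write $\|x\|$ for the Euclidean norm, $\|\hat x\|_r$ for the norm in $L^r[-\frac12,\frac12]$, and
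\[
|x|_r:=\Big(\frac1N\sum_{k=0}^{N-1}|\hat x(k/N)|^r\Big)^{1/r},\qquad\text{so that }|x|_2=\|x\| .
\]
If $\hat u(0)=N$ and $h=\one-u$, then
\begin{equation}\label{normalize}
\sigma_q(u)=N^{-1/p}|h|_q,\qquad E(u)=N^{-1}\|\hat h\|_\infty\ge\sigma_\infty(u).
\end{equation}
On the line, $\hat\phi(v):=\int\phi(t)e^{-i2\pi vt}dt$. Constants $c,C>0$ may depend on fixed parameters and fixed functions, but not on $N$. Note that $L\asymp\log N$.

Let $I:=[-W,W]$ and $I^c:=[-\frac12,\frac12]\setminus I$. The prolate matrix $\mathbf A$ is defined by $\langle\mathbf Ax,x'\rangle=\int_I\hat x\overline{\hat x'}df$. The DPSS are its orthonormal eigenvectors. Their eigenvalues satisfy $1>\lambda_0>\dots>\lambda_{N-1}>0$, and $\vv_k^\sharp=(-1)^k\vv_k$ \cite{slepian}. Put
\[
s_k:=\frac12\log\frac{\lambda_k}{1-\lambda_k}.
\]

The following coordinate underlies the diagonalization of the semi-infinite version of $\mathbf A$ \cite{rosenblum}. For $|z|<1$, let
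\[
\omega(z):=\frac2\pi\arctan\Big(\cot(\pi W)\frac{1-z}{1+z}\Big),\qquad\rho(z):=\sqrt{1-2z\cos(2\pi W)+z^2},
\]
with $\rho(0)=1$. Then $\omega$ maps the disc conformally onto the strip $0<\re\omega<1$. With $\varpi:=4\sin(2\pi W)$, we have
\begin{equation}\label{omega}
\sin\frac{\pi\omega}2=\cos(\pi W)\frac{1-z}\rho,\qquad\cos\frac{\pi\omega}2=\sin(\pi W)\frac{1+z}\rho,\qquad\omega'=-\frac{\varpi}{2\pi\rho^2}.
\end{equation}
We always write $y=\im\omega$. At $z=e^{-i2\pi f}$, we have $\omega=iy$ inside $I$ and $\omega=1+iy$ on $I^c$, where
\[
y=\frac1\pi\log\Big|\frac{\sin\pi(W+f)}{\sin\pi(W-f)}\Big|,\qquad|\rho|^2=4|\sin\pi(W+f)\sin\pi(W-f)| .
\]
Hence, with $\delta:=\big||f|-W\big|$,
\begin{equation}\label{geom}
|dy|=\varpi|\rho|^{-2}|df|,\qquad|\rho|^2\asymp\delta(W+\delta),\qquad e^{\pi|y|}\asymp\frac{W+\delta}\delta .
\end{equation}
In particular,
\begin{equation}\label{geom2}
|\rho|\asymp We^{-\pi|y|/2}\quad\text{and}\quad|df|\asymp We^{-\pi|y|}|dy|\qquad\text{for }|f|\le2W .
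\end{equation}

For $x\in\CC^N$, define $\tilde x(\omega):=\rho(z)x(z)$. This function is analytic in the strip, continuous on its closure, and bounded by $2\sqrt N\|x\|$. By \eqref{omega}, it decays exponentially as $|y|\to\infty$. For bounded $F$, \eqref{geom} gives
\begin{equation}\label{pairing}
\int_\RR(\tilde x\overline F)(iy)\,dy=\varpi\int_I\hat x\,\overline{F(\omega)/\rho}\,df,\qquad
\int_\RR(\tilde x\overline F)(1+iy)\,dy=\varpi\int_{I^c}\hat x\,\overline{F(\omega)/\rho}\,df .
\end{equation}

\subsection{Existing results used in the proofs}

\begin{theorem}\label{known}
The following hold with absolute constants.
\begin{itemize}
\item[(a)] (Marcinkiewicz--Zygmund \cite[Ch.~X, \S7]{zygmund}) For $x\in\CC^N$, we have $|x|_r\le C\|\hat x\|_r$ if $1\le r\le\infty$, and $\|\hat x\|_r\le Cr|x|_r$ if $2\le r<\infty$.
\item[(b)] (Bernstein--Szeg\H o \cite[Ch.~14]{rs}) If $h\in\RR^N$ and $h=h^\sharp$, then $\max_{|z|=1}|h'(z)|\le\frac{N-1}2\|\hat h\|_\infty$.
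\item[(c)] (Selberg \cite[Ch.~1]{montgomery}) For each $m\ge1$, there are real trigonometric polynomials $P_-\le1_I\le P_+$ of degree at most $m$ with $\|P_\pm-1_I\|_1=1/(m+1)$.
\item[(d)] (Geronimo--Case, Borodin--Okounkov \cite{gc,bo}) Let $V=\sum_kV_kz^k$ be a Laurent polynomial that is real on $|z|=1$. Write $V_\pm=\sum_{\pm k>0}V_kz^k$ and $e^{V_--V_+}=\sum_je_jz^j$. The $N\times N$ Toeplitz determinant with symbol $e^V$ equals
\[
\exp\Big(NV_0+\sum_{k\ge1}k|V_k|^2\Big)\det(\mathbf I-\mathbf H\mathbf H^*),\qquad\mathbf H:=(e_{N+i+j+1})_{i,j\ge0}.
\]
\end{itemize}
\end{theorem}

The factor $r$ in (a) follows from the first inequality by duality, since the Fourier projection onto $\{0,\dots,N-1\}$ has norm $O(r)$ on $L^{r/(r-1)}$.

We also need the following bounds, which are uniform in $0\le\vartheta\le1$ \cite[\S5.6(ii), \S5.11]{dlmf}:
\begin{align}
e^{-\pi\vartheta|y|/2}\le\frac{|\Gamma(1+\vartheta(t+iy))|}{\Gamma(1+\vartheta t)}&\le1&&(t\ge-\tfrac12),\label{gamma1}\\
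|\Gamma(1+\vartheta(t+iy))|&\le C(1+|y|)^2e^{-\pi\vartheta|y|/2}&&(0\le t\le1),\label{gamma2}\\
\log\Gamma(1+\vartheta t)&=\vartheta t\log L+O(L)&&(0\le t\le3L).\label{gamma3}
\end{align}

\section{Technical lemmas}\label{sec:lemmas}

We first locate $\lambda_{K-1}$. Counting formulas of this type go back to \cite{slepian,lw}; see \cite{karnik} for one-sided bounds and \cite{azimifard} for recent work on the continuous case. We include a proof because we need a two-sided statement that is uniform as $W\to0$.

\begin{lemma}\label{count}
Suppose $B\to\infty$ and $B\le(NW)^\gamma$. Uniformly for $|t|\le B$,
\[
\#\{k:s_k>t\}=2NW-\frac{2t}{\pi^2}\log\frac{NW}B+o(BL).
\]
\end{lemma}

\begin{proof}
The Toeplitz determinant with symbol $\exp(-2t1_I)$ is $\prod_k(1-\lambda_k+e^{-2t}\lambda_k)$. Let $\Xi(t)$ be its logarithm plus $4NWt$. We claim that
\begin{equation}\label{Xi}
\Xi(t)=\frac{2t^2}{\pi^2}\log\frac{NW}B+o(B^2L)\qquad(|t|\le3B).
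\end{equation}
Take $m=\lfloor N/(C_1(B+L))\rfloor$ with $C_1$ large, and $V=-2tP_\pm$ from Theorem \ref{known}(c). Then $NV_0=-4NWt+O(B(B+L))$. For $1\le|k|\le m$ we have $V_k=-2t\sin(2\pi kW)/(\pi k)+O(B/m)$, so
\[
\sum_{k\ge1}k|V_k|^2=\frac{2t^2}{\pi^2}\log(mW)+O(B^2)=\frac{2t^2}{\pi^2}\log\frac{NW}B+O(B^2\log L).
\]
The function $V_--V_+$ is purely imaginary on $|z|=1$. Since $|V_k|\le CB/|k|$, its real part is $O(B)$ on $|z|=e^{1/m}$. Thus $|e_j|\le e^{CB-j/m}$, and
\[
\operatorname{tr}\mathbf H\mathbf H^*\le Cm^2e^{CB-2N/m}\le\tfrac12
\]
if $C_1$ is large. The last determinant in Theorem \ref{known}(d) therefore lies in $[\frac12,1]$. Toeplitz determinants are monotone in a positive symbol, so \eqref{Xi} follows.

The function $\Xi$ is convex, and $\Xi'=4NW-2\nu$ with $\nu(t):=\sum_k(1+e^{2(t-s_k)})^{-1}$. Taking difference quotients in \eqref{Xi} gives the asserted formula for $\nu(t)$, uniformly for $|t|\le2B$. Finally,
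\[
|\#\{k:s_k>t\}-\nu(t)|\le\sum_k\frac1{1+e^{2|t-s_k|}}\le C\big(\nu(t-1)-\nu(t+1)\big)=o(BL).\qedhere
\]
\end{proof}

From now on we treat the two theorems together, with the following notation.
\begin{itemize}
\item \emph{Case S} (Theorem \ref{thm:S}): $\mathcal W:=\mathcal S_K$, $s:=s_{K-1}$, and
\[
D:=d_G+\theta\log L,\qquad d_G:=\frac{\pi^2G}{2\log(NW/(1+|G|))}.
\]
\item \emph{Case L} (Theorem \ref{thm:L}): $\mathcal W:=\mathcal L_d$ and $D:=d$.
\end{itemize}
In both cases $D\to\infty$, and $D\le(NW)^\gamma$ for large $N$. Set
\[
\ell:=\frac D\pi\cot(\pi W).
\]
Then $W\ell\asymp D$, $\ell=o(N)$, and $2\ell/N$ is asymptotic to $\alpha_q$ in Case S and to $\alpha$ in Case L.

In Case S the hypotheses give $|d_G|+\theta\log L=O(D)$. Apply Lemma \ref{count} with $B=|d_G|+D$ and $t=d_G\pm\epsilon D$, for any fixed $\epsilon\in(0,1)$. Since $\log(NW/B)\sim\log(NW/(1+|G|))$, we get $s=d_G+o(D)$. Hence
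\begin{equation}\label{sD}
s+\theta\log L=(1+o(1))D,\qquad|s|+\theta\log L=O(D).
\end{equation}

Given a fixed $\eta\in(0,\frac16)$, put $\kappa:=\eta D/L$, and note that $1/\kappa=o(L)$. The symbol $\varepsilon_N$ denotes a quantity $e^{-cDL}$, where $c>0$ may change from line to line. Since $D$ and $L$ both tend to infinity, $\varepsilon_N$ absorbs every factor $e^{C(D+L)}$, and in particular every power of $N$.

The next lemma says that a function with Gaussian decay in the strip is essentially a polynomial of degree less than $N$.

\begin{lemma}\label{trunc}
Let $F$ be analytic on $-\frac12\le\re\omega\le\frac32$, with $|F|\le Me^{-\kappa y^2/2}$ there. Let $\mu\in\{0,1\}$ and $g(z):=F(\omega(z))\rho(z)^{-\mu}=\sum_{j\ge0}g_jz^j$. Then $\sum_{j\ge N}j|g_j|\le M\varepsilon_N$.
\end{lemma}

\begin{proof}
Since $1/\rho\in H^1$, the $g_j$ are the Fourier coefficients of the boundary values of $g$. Let $z_0=e^{-i2\pi f}$ with $\delta>0$, and let $y=\im\omega(z_0)$. By \eqref{omega} and \eqref{geom}, for a small absolute $c_0$ the functions $\rho$ and $\omega$ continue analytically to the disc $|z-z_0|\le c_0\delta$. On this disc $|\rho|\ge c\delta$ and $|\omega-\omega(z_0)|\le\frac12$, so $|F|\le Me^{\kappa-\kappa y^2/4}$. Cauchy's estimate and the bound $1/\delta\le Ce^{\pi|y|}/W$ give
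\[
|g^{(m)}(z_0)|\le M\,m!\,(C/W)^{m+1}\exp\big(\kappa+\pi(m+1)|y|-\kappa y^2/4\big).
\]
So every derivative tends to zero at the band edges, and $g$ is smooth on the circle. Maximizing over $y$ and integrating by parts $m$ times, we obtain, for $j\ge N\ge2m$,
\[
|g_j|\le\frac{CM}W\Big(\frac{Cm}{jW}\Big)^m\exp\Big(\kappa+\frac{\pi^2(m+1)^2}\kappa\Big).
\]
Choose $m=\lfloor(1-\gamma)\kappa L/40\rfloor$, so that $m\asymp D$ and $m\le(NW)^\gamma$. For large $N$, the argument of the exponential is at most $(1-\gamma)mL/2$, while $\log(NW/(Cm))\ge(1-\gamma)L-C$. Summing over $j$ proves the claim.
\end{proof}

The following identity replaces the usual analysis of the prolate differential equation. Define
\[
J_k(T):=\int_\RR(\tilde\vv_kT)(1+iy)\,dy .
\]

\begin{lemma}\label{shift}
Let $T$ be analytic on $\frac12\le\re\omega\le3$, with $|T|\le Me^{-\kappa y^2/2}$ there. Uniformly in $0\le k<N$,
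\[
\big|\lambda_kJ_k(T)-(1-\lambda_k)J_k(T(\cdot+2))\big|\le M\varepsilon_N .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{trunc} with $\mu=1$ to $F(\omega):=\overline{T(2-\bar\omega)}$. This gives $x\in\CC^N$ with $|\hat x-F/\rho|\le M\varepsilon_N$ on the circle. Since $\overline{F(1+iy)}=T(1+iy)$, formula \eqref{pairing} yields
\[
J_k(T)=\varpi\int_{I^c}\hat\vv_k\overline{\hat x}\,df+O(M\varepsilon_N)=\varpi(1-\lambda_k)\langle\vv_k,x\rangle+O(M\varepsilon_N).
\]
In $J_k(T(\cdot+2))$, move the line of integration to $\re\omega=0$. Since $\overline{F(iy)}=T(2+iy)$, we get in the same way
\[
J_k(T(\cdot+2))=\varpi\lambda_k\langle\vv_k,x\rangle+O(M\varepsilon_N).
\]
Eliminating $\langle\vv_k,x\rangle$ completes the proof.
\end{proof}

Finally, we prepare near-extremal functions for the two model problems. A \emph{profile} is a real, smooth, compactly supported function $\psi$ on $[0,\infty)$ that equals $1$ on a neighborhood of $[0,1]$. Let $\psi_e$ be its even extension, and let $\Psi(\xi):=\int_0^\infty\psi(t)e^{-\xi t}dt$.

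\begin{lemma}\label{profiles}
The following hold.
\begin{itemize}
\item[(a)] $\sup\{|\hat\phi(0)|/\|\hat\phi\|_{L^p(\RR)}:0\ne\phi\in C_c^\infty(-1,1)\}=(2\Ccal_p)^{1/p}$.
\item[(b)] The infimum of $\|\hat\psi_e\|_{L^q(\RR)}$ over all profiles is at most $(2\Ccal_p)^{1/p}$.
\item[(c)] The infimum of $|\Psi(0)|+\sup_{\tau\in\RR}|\Psi(i\tau)|$ over all profiles is at most $2/\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by scaling, because the functions $\hat\phi$ are dense among the $L^p$ functions of exponential type at most $2\pi$.

Fix a small $\epsilon>0$. Choose a real $\chi\in C_c^\infty(\RR)$ with $\chi=1$ on $[-2,2]$ and $\|\hat\chi\|_{L^1}\le1+\epsilon$. A mollification of $(2R)^{-1}1_{[-R,R]}*1_{[-R-3,R+3]}$ with $R$ large will do. Let $m_\epsilon$ be a smooth probability density supported in $(0,\epsilon)$. The operation $\varphi\mapsto\chi\cdot(\varphi*m_\epsilon)$ increases each $L^r$ norm of $\hat\varphi$ by a factor of at most $1+\epsilon$.

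(b) By (a) and the Hahn--Banach theorem, there is a tempered distribution $\varphi$ that equals $1$ on $(-1,1)$ and has $\|\hat\varphi\|_{L^q}=(2\Ccal_p)^{1/p}$. Apply the operation above, take the real even part, and dilate by $(1-2\epsilon)^{-1}$. Then let $\epsilon\to0$.

(c) For $0<b<\pi/2$, consider
\[
\Theta(\xi):=\frac{b-\xi e^{-\xi}}{b(\xi+be^{-\xi})}=\frac1\xi-e^{-\xi}\,\frac{\xi^2+b^2}{b\xi(\xi+be^{-\xi})}.
\]
If $\xi=-be^{-\xi}$ and $\re\xi\ge0$, then $|\xi|<\pi/2$, and so $\re\xi=-be^{-\re\xi}\cos(\im\xi)<0$, a contradiction. Thus $\Theta$ is analytic and bounded on $\re\xi\ge0$. Its modulus on the imaginary axis is $1/b$. By the Paley--Wiener theorem and the second expression, $\Theta$ is the Laplace transform of a real tempered distribution that agrees with $1_{[0,\infty)}$ on $(-\infty,1)$.

The operation above turns this distribution into a function $\psi_1\in C_c^\infty(0,\infty)$. It takes values in $[0,1]$ on $[0,1]$, and equals $1$ on $[\epsilon,1]$. Set
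\[
\psi_2(t):=\psi_1(t)-\epsilon\int_0^te^{-\epsilon(t-t')}\psi_1(t')\,dt'.
\]
This multiplies the Laplace transform by $\xi/(\xi+\epsilon)$. Hence $\psi_2\in L^1$, $\int\psi_2=0$, $\|\hat\psi_2\|_{L^\infty}\le(1+\epsilon)/b$ and $\|\psi_2-1\|_{L^1(0,1)}\le2\epsilon$. Choose a profile within $3\epsilon$ of $\psi_2$ in $L^1$, and let $\epsilon\to0$ and $b\to\pi/2$.
\end{proof}

\section{Proof of Theorems \ref{thm:S} and \ref{thm:L}}\label{sec:proof}

We begin with two elementary facts about sampling. Put $t_j:=(j+\frac12)/\ell$. For a profile $\psi$, let $a^\psi\in\RR^N$ have entries $\psi(t_j)$. Summation by parts and Riemann sums give
\begin{equation}\label{sample1}
|\hat a^\psi(f)|\le C\min(\ell,|f|^{-1}),\qquad\ell^{-1}\hat a^\psi(v/\ell)\to\Psi(i2\pi v)\ \text{ locally uniformly}.
\end{equation}
For $\phi\in C_c^\infty(\RR)$, let $\phi^{(N)}\in\CC^N$ have entries $\phi(t_j)+\phi(t_{j-N})$. By Poisson summation,
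\begin{equation}\label{poisson}
|\widehat{\phi^{(N)}}(k/N)|=\ell|\hat\phi(k\ell/N)|+O(\ell^{-1})\qquad(|k|\le N/2).
\end{equation}
Since $\ell\to\infty$ and $\ell/N\to0$, it follows that
\begin{equation}\label{sample2}
|\phi^{(N)}|_r=\ell^{1-1/r}\big(\|\hat\phi\|_{L^r(\RR)}+o(1)\big)\qquad(1\le r\le\infty).
\end{equation}
Note that $a^\psi+(a^\psi)^\sharp=\psi_e^{(N)}$.

\begin{lemma}[Every profile is attainable]\label{construct}
Fix a profile $\psi$. For large $N$, there is a real symmetric $u^\psi\in\mathcal W$ of the form
\[
u^\psi=\one-a^\psi-(a^\psi)^\sharp+e,
\]
where $\hat e(0)=o(\ell)$ and $\|\hat e\|_r=o(\ell^{1-1/r})$ for $r\in\{2,q\}$.
\end{lemma}

\begin{proof}
Choose $\eta$ so that $\psi=1$ on $[0,1+5\eta]$. Let $\vartheta=\theta$ in Case S and $\vartheta=1$ in Case L. Put
\[
S(\xi):=1-\xi\Psi(\xi)=-\int_0^\infty\psi'(t)e^{-\xi t}dt .
\]
Integration by parts gives $|S(\xi)|\le C(1+|\xi|)^{-4}e^{-(1+5\eta)\re\xi}$ for $\re\xi\ge0$. Define
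\[
H(\omega):=S(D\omega)\,\Gamma(1+\vartheta\omega)\,e^{\kappa\omega^2},\qquad g(z):=\frac{\sin(\pi\omega/2)}{\pi\omega/2}H(\omega).
\]
Then $g(1)=1$, and the coefficients $g_j$ are real. Since $\pi|y|/2-\kappa y^2/2\le C/\kappa=o(L)$, Lemma \ref{trunc} applies with $\mu=0$ and $M=e^{C(D+L)}$. Hence the polynomial $b(z):=\sum_{j<N}g_jz^j+\sum_{j\ge N}g_j$ satisfies
\begin{equation}\label{bg}
b(1)=1,\qquad|b(z)-g(z)|\le\varepsilon_N|1-z|\quad(|z|=1).
\end{equation}
Define $a,u\in\RR^N$ by
\begin{equation}\label{defu}
a(z):=\frac{1-b(z)}{1-z},\qquad u(z):=\frac{b(z)}{1-z}+z^{N-1}\frac{b(1/z)}{1-1/z}.
\end{equation}
Then $u=\one-a-a^\sharp$.

\emph{Step 1: $a$ is close to $a^\psi$.} Let $r\in\{2,q\}$, so that $(1-\vartheta)/2\le1/r$. By \eqref{gamma2}, on the unit circle we have
\begin{equation}\label{gbound}
|g|\le\frac{Ce^{\pi(1-\vartheta)|y|/2}}{(1+|y|)^{2}}\,e^{-(1+\eta)D\re\omega}.
\end{equation}
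Fix $R>0$. For $|f|\le R/\ell$, put $\xi=i2\pi f\ell$. Then $D\omega=\xi(1+o(1))$, $\ell(1-z)=\xi(1+o(1))$ and $g=S(D\omega)(1+O(|\xi|/D))$. Hence $\hat a/\ell=\Psi(\xi)+o(1)$. By \eqref{sample1}, $\hat a-\hat a^\psi=o(\ell)$ uniformly on this range.

For $|f|>R/\ell$, both $\hat a$ and $\hat a^\psi$ are $O(1/|f|)$, except that $\hat a$ has an additional term $O(|g|/W)$ on $W/2\le|f|\le2W$. Indeed, $y$ is bounded outside that set. The terms $O(1/|f|)$ have $L^r$ norm $O((\ell/R)^{1-1/r})$. By \eqref{geom2} and \eqref{gbound}, the additional term has $L^r$ norm $O(W^{1/r-1})=O((\ell/D)^{1-1/r})$. Letting $N\to\infty$ and then $R\to\infty$ gives $\|\hat a-\hat a^\psi\|_r=o(\ell^{1-1/r})$.

\emph{Step 2: Case L.} Here $\vartheta=1$, so \eqref{bg}--\eqref{gbound} give $|\hat u(f)|\le Ce^{-(1+\eta)d}/|f|$ on $I^c$. Since $\hat u(0)\sim N$, we have $u\in\mathcal L_d$ for large $N$. Take $u^\psi=u$.

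\emph{Step 3: Case S.} We take $u^\psi=\Pi_Ku$. It suffices to show that $|\langle\vv_k,u\rangle|\le\varepsilon_N$ for $k\ge K$. For odd $k$ this inner product vanishes by symmetry, so let $k\ge K$ be even. By \eqref{sD},
\begin{equation}\label{post}
\frac{\lambda_k}{1-\lambda_k}\le e^{2s},\qquad\frac1{1-\lambda_k}\le e^{CD}.
\end{equation}
Set $F(\omega):=H(\omega)/\omega$ and $T_j(\omega):=F(2j+2-\omega)$. The two terms of $u$ in \eqref{defu} contribute equally to $\int_{I^c}\hat\vv_k\overline{\hat u}\,df$. Also $g/(1-z)=\frac2\pi\cos(\pi W)F/\rho$ by \eqref{omega}. Therefore \eqref{bg} and \eqref{pairing} give
\begin{equation}\label{coef}
(1-\lambda_k)\langle\vv_k,u\rangle=\frac{4\cos(\pi W)}{\pi\varpi}J_k(T_0)+O(\varepsilon_N).
\end{equation}
For $1\le t\le3L$ we have $\kappa t^2\le3\eta Dt$. So \eqref{gamma1}, \eqref{gamma3} and \eqref{sD} yield
\begin{align}
|F(t+iy)|&\le\exp\big(-(1+2\eta)Dt+\theta t\log L+CL-\kappa y^2\big)\notag\\
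&\le\exp\big(-st-\eta Dt+CL-\kappa y^2\big).\label{Fbound}
\end{align}
Let $n=\lfloor L\rfloor$. For $0\le j<n$, apply Lemma \ref{shift} to $T_{j+1}$ with $M=e^{-2sj+C(D+L)}$. Since $T_{j+1}(\cdot+2)=T_j$, \eqref{post} gives
\[
e^{2sj}|J_k(T_j)|\le e^{2s(j+1)}|J_k(T_{j+1})|+\varepsilon_N .
\]
By \eqref{Fbound} with $t=2n+1$, we have $e^{2sn}|J_k(T_n)|\le e^{C(D+L)-2\eta Dn}\le\varepsilon_N$. Summing over $j$ gives $|J_k(T_0)|\le\varepsilon_N$. The claim now follows from \eqref{post} and \eqref{coef}.
\end{proof}

\begin{lemma}[The first $\ell$ samples are lost]\label{dead}
Suppose $u=u(N)\in\mathcal W$ satisfies $\hat u(0)=N$ and $|\one-u|_q=O(\ell^{1/p})$. For every fixed $\phi\in C_c^\infty(-\infty,1)$,
\[
\sum_{j=0}^{N-1}u_j\phi(t_j)=o(\ell).
\]
\end{lemma}

\begin{proof}
Fix any profile $\psi$. The conclusion holds for $u^\psi$, because $\|e\|=o(\sqrt\ell)$. It therefore suffices to prove it for $x:=u-u^\psi$. By Lemma \ref{construct}, \eqref{sample2} and Theorem \ref{known}(a), we have $|x|_q=O(\ell^{1/p})$. In Case S we have $x\in\mathcal S_K$, and in Case L we have
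\begin{equation}\label{xleak}
\int_{I^c}|\hat x|^2df\le Ce^{-2D}/W .
\end{equation}
Choose $\eta$ so that $\phi$ is supported in $(-\infty,1-6\eta]$.

\emph{Step 1: from the grid to the circle.} Let $r=q$ if $q<\infty$, and $r=D$ if $q=\infty$. We claim that
\begin{equation}\label{apriori}
\|\hat x\|_r\le CD\ell^{1-1/r}.
\end{equation}
For finite $q$, this follows from Theorem \ref{known}(a). Let $q=\infty$. In both cases,
\[
\|x\|\le e^{CD}\big(\|\hat x\|_{L^2(I)}+\sqrt\ell\big),
\]
by $1/\lambda_{K-1}\le e^{CD}$ in Case S and by \eqref{xleak} in Case L. Moreover,
\[
\|\hat x\|_{L^2(I)}\le CW^{1/4}\|\hat x\|_4\le CW^{1/4}|x|_4\le CW^{1/4}\ell^{1/2}\|x\|^{1/2}.
\]
Since $W\ell\asymp D$, these two bounds give $\|x\|\le e^{CD}\sqrt\ell$. Hence $|x|_r\le|x|_\infty^{1-2/r}\|x\|^{2/r}\le C\ell^{1-1/r}$, and \eqref{apriori} follows from Theorem \ref{known}(a).

\emph{Step 2: decay inside the strip.} We claim that
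\begin{equation}\label{decay}
|\tilde x(\omega_0)|\le CD^4e^{-(1-5\eta)D\re\omega_0}\qquad\text{if }\re\omega_0\ge\frac1D\text{ and }|\omega_0|\le\frac2{\sqrt D}.
\end{equation}
Put $\vartheta:=1-2/r$ and $T(\omega):=Q(\omega)/(\omega-\omega_0)$, where
\[
Q(\omega):=\frac{\exp((1-5\eta)D\omega+\kappa\omega^2)}{\Gamma(1+\vartheta\omega)}\ \text{ in Case S},\qquad Q(\omega):=e^{D\omega}\ \text{ in Case L}.
\]
In both cases $|Q(\omega_0)|\ge ce^{(1-5\eta)D\re\omega_0}$. By Cauchy's formula,
\begin{equation}\label{cauchy}
2\pi\tilde x(\omega_0)Q(\omega_0)=\int_\RR(\tilde xT)(1+iy)\,dy-\int_\RR(\tilde xT)(iy)\,dy .
\end{equation}

Consider first the integral on $\re\omega=0$. By \eqref{gamma1}, $|T(iy)|\le CDe^{\pi\vartheta|y|/2}/(1+|y|)$. By \eqref{geom2} and \eqref{apriori},
\[
\big\|\tilde x(iy)e^{\pi\vartheta|y|/2}\big\|_{L^r(dy)}\le CW^{1-1/r}\|\hat x\|_r\le CD^2 .
\]
The norm of $(1+|y|)^{-1}$ in $L^{r/(r-1)}$ is at most $2r=O(D)$. By H\"older's inequality, this integral is $O(D^4)$.

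Now consider the integral on $\re\omega=1$. In Case L it is $O(1)$, by the Cauchy--Schwarz inequality, \eqref{pairing} and \eqref{xleak}.

In Case S it equals $\sum_{k<K}\langle x,\vv_k\rangle J_k(T)$. Since $\|x\|\le|x|_q\le N$, it is enough to prove $|J_k(T)|\le\varepsilon_N$ for $k<K$. For these $k$ we have $(1-\lambda_k)/\lambda_k\le e^{-2s}$ and $1/\lambda_k\le e^{CD}$. Also $(\theta-\vartheta)\log L=O(1)$ by \eqref{sD}. Hence, for $\frac12\le t\le3L$, \eqref{gamma1}, \eqref{gamma3} and \eqref{sD} give
\begin{align*}
|T(t+iy)|&\le\exp\big((1-2\eta)Dt-\vartheta t\log L+CL+\pi|y|/2-\kappa y^2\big)\\
&\le\exp\big(st-\eta Dt+CL-\kappa y^2/2\big).
\end{align*}
Put $T_j:=T(\cdot+2j)$ and $n=\lfloor L\rfloor$. For $0\le j<n$, Lemma \ref{shift} applied to $T_j$ yields
\[
e^{-2sj}|J_k(T_j)|\le e^{-2s(j+1)}|J_k(T_{j+1})|+\varepsilon_N .
\]
Moreover, $e^{-2sn}|J_k(T_n)|\le e^{C(D+L)-2\eta Dn}\le\varepsilon_N$. Thus $|J_k(T)|\le\varepsilon_N$, and \eqref{cauchy} gives \eqref{decay}.

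\emph{Step 3: Laplace inversion.} Let $\Lambda:=(4/\eta)\log D$, $\xi:=\Lambda+i\tau$ and $\Phi(\xi):=\int\phi(t)e^{\xi t}dt$. Then
\begin{equation}\label{inversion}
\sum_jx_j\phi(t_j)=\frac1{2\pi}\int_\RR e^{-\xi/(2\ell)}x(e^{-\xi/\ell})\Phi(\xi)\,d\tau,
\end{equation}
and $|\Phi(\xi)|\le C_me^{(1-6\eta)\Lambda}(1+|\tau|)^{-m}$ for every $m$. Write $z=e^{-\xi/\ell}$.

If $|\tau|\le\sqrt D$, then
\[
D\omega(z)=\frac{2D}\pi\arctan\Big(\frac{\pi\ell}D\tanh\frac\xi{2\ell}\Big)=\xi+O\Big(\frac{|\xi|^3}{D^2}\Big)=\xi+o(1),
\]
and $|\rho(z)|\asymp W$ by \eqref{omega}. So \eqref{decay} gives $|x(z)|\le CD^3\ell e^{-(1-5\eta)\Lambda}$. This range contributes $O(D^3\ell e^{-\eta\Lambda})=O(\ell/D)$ to \eqref{inversion}.

If $|\tau|>\sqrt D$, we use the standard Hardy space bound
\[
|x(z)|\le(1-|z|^2)^{-1/r}\|\hat x\|_r\le CD\ell .
\]
This range contributes $O(\ell D^{1+4/\eta-(m-1)/2})$, which is $o(\ell)$ for large $m$.
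\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:S} and \ref{thm:L}]
We must show that
\[
\inf_{\mathcal W}\sigma_q\sim\Big(\frac{2\Ccal_p\ell}N\Big)^{1/p}\qquad\text{and, for }q=\infty,\qquad\inf_{\mathcal W}E\sim\frac{4\ell}{\pi N}.
\]

\emph{Upper bounds.} Let $h=\one-u^\psi$, so that $\hat h(0)=2\ell\Psi(0)+o(\ell)=o(N)$. By Lemma \ref{construct}, Theorem \ref{known}(a) and \eqref{sample2},
\[
\sigma_q(u^\psi)\le\frac{N^{1/q}|h|_q}{N-|\hat h(0)|}=\Big(\frac\ell N\Big)^{1/p}\big(\|\hat\psi_e\|_{L^q}+o(1)\big).
\]
In the same way, $\sigma_2(u^\psi)^2=O(\ell/N)$. For $q=\infty$, \eqref{sample1} gives
\[
E(u^\psi)\le\frac{\|\hat h\|_\infty+|\hat h(0)|}{N-|\hat h(0)|}\le\frac{2\ell}N\Big(\sup_\tau|\Psi(i\tau)|+|\Psi(0)|+o(1)\Big).
\]
Parts (b) and (c) of Lemma \ref{profiles} now give both upper bounds.

\emph{Lower bound for $\sigma_q$.} Let $u\in\mathcal W$ be within a factor $1+o(1)$ of the infimum. Normalize it by $\hat u(0)=N$, and let $h=\one-u$. By \eqref{normalize} and the upper bound, Lemma \ref{dead} applies to $u$. It also applies to $u^\sharp\in\mathcal W$. Therefore, for $\phi\in C_c^\infty(-1,1)$,
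\begin{equation}\label{weak}
\ell\hat\phi(0)+o(\ell)=\sum_jh_j\phi_j^{(N)}=\frac1N\sum_{k\bmod N}\hat h(k/N)\,\widehat{\phi^{(N)}}(-k/N).
\end{equation}
By H\"older's inequality and \eqref{sample2}, the right side has modulus at most $|h|_q\,\ell^{1/q}(\|\hat\phi\|_{L^p}+o(1))$. Lemma \ref{profiles}(a) gives $|h|_q\ge(1-o(1))(2\Ccal_p\ell)^{1/p}$, as required.

\emph{Lower bound for $E$.} Let $u$ be a normalized near-minimizer of $E$, and let $h=\one-u$. Averaging over reversal and conjugation keeps $u$ in $\mathcal W$ and does not increase $E$. So we may assume that $h$ is real and symmetric. Since $\|\hat h\|_\infty=O(\ell)$, Lemma \ref{dead} applies. Put $a_j:=(1-\frac j{N-1})h_j$. Then $a^\sharp(z)=zh'(z)/(N-1)$, and Theorem \ref{known}(b) gives $\|\hat a\|_\infty\le\frac12\|\hat h\|_\infty$.

Take real $\phi_1,\phi_2\in C_c^\infty(0,1)$, and let $\phi(t):=\int\phi_1(t+t')\phi_2(t')\,dt'$. Then $\phi\in C_c^\infty(-1,1)$ and $\|\hat\phi\|_{L^1}\le\|\phi_1\|_{L^2}\|\phi_2\|_{L^2}$. Fourier inversion gives
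\[
\Big|\sum_ja_j\phi(t_j)\Big|\le\|\hat a\|_\infty\|\hat\phi\|_{L^1}.
\]
The same inequality, applied to $h$ and $(t-\frac1{2\ell})\phi(t)$, shows that $\sum_j(h_j-a_j)\phi(t_j)=O(\ell^2/N)=o(\ell)$. By Lemma \ref{dead}, $\sum_jh_j\phi(t_j)=\ell\int_0^\infty\phi+o(\ell)$. Hence
\[
\ell\int_0^1\phi_1(t)\int_0^t\phi_2(t')\,dt'\,dt\le\frac12\|\hat h\|_\infty\|\phi_1\|_{L^2}\|\phi_2\|_{L^2}+o(\ell).
\]
Let $N\to\infty$, and then let $\phi_1\to\sin(\pi t/2)$ and $\phi_2\to\cos(\pi t/2)$ in $L^2(0,1)$. We obtain $\|\hat h\|_\infty\ge(4/\pi-o(1))\ell$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) The infimum is nonincreasing in $K$. It therefore suffices to apply Theorem \ref{thm:S} with $q=\infty$ and $G=-\lfloor cL\log\log N\rfloor$, for every $c<2/\pi^2$.

For (b) and (c), we work in Case S with $q=2$, so that $2\ell\sim N\alpha_2$. Put $h=\one-Nw/\hat w(0)$, where $w=w^{\rm T}$ in (c).

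(b) The assumption means that $\|h\|^2=O(\ell)$, so \eqref{weak} holds. Since $W\ell\to\infty$, the Cauchy--Schwarz inequality and \eqref{poisson} show that the terms with $NW/2<|k|\le N/2$ contribute $o(\ell)$. Also $\hat h(0)=0$. Thus
\[
\ell|\hat\phi(0)|\le\big(\|\hat\phi\|_{L^1}+o(1)\big)\max_{1\le|k|\le NW/2}|\hat h(k/N)|+o(\ell).
\]
The claim follows from Lemma \ref{profiles}(a) with exponent $1$.

(c) The taper $w^{\rm T}$ minimizes $\sigma_2$ over $\mathcal S_K$, so $\|h\|^2\sim2\ell$. Let $h^0$ be the indicator of the first and last $\lfloor\ell\rfloor$ samples. Approximating $1_{[-1,1]}$ in $L^2$ in \eqref{weak} gives $\langle h,h^0\rangle\sim2\ell$, and hence $\|h-h^0\|^2=o(\ell)$.

Fix a small $\epsilon>0$. By Parseval's identity, there is a $k$ with $1\le k\le\epsilon N/\ell$ and $\hat h(k/N)=\hat h^0(k/N)+o(\ell)$. For this $k$, we have $|\hat h^0(k/N)|\ge(1-C\epsilon^2-o(1))2\ell$. Therefore $\sigma_\infty(w^{\rm T})\ge(1-o(1))\alpha_2$. The hypothesis of (c) gives $\alpha_2\sim\alpha_\infty$, and Theorem \ref{thm:S} completes the proof.
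\end{proof}

\end{document}
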